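# Combinatorial Logistic Bandits with Hidden Effects: Two Arms, the Sigmoid and Matroids Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial bandits with binary outcomes in which an adversary adds an unobserved number to every arm's linear score in each round. This *hidden effect* models user intent or common interference. We determine exactly when the problem is efficiently learnable. Assuming that sparse parities with noise are hard, regret $\mathrm{poly}(d)\,T^{1-\epsilon}$ is achievable in polynomial time if and only if at least two arms are played, the link is logistic, and the actions are the bases of a matroid.

In the learnable case we give an algorithm with leading regret $\tilde O(d\sqrt{\kappa_0cT})$. Here $d$ is the dimension, $c$ is the largest possible reward, and $\kappa_0$ bounds the odds ratio between two arms in one round. Under the same assumption, the factor $\sqrt{\kappa_0}$ is necessary in polynomial time, even on instances where an exponential-time algorithm avoids it. For cascading bandits with unconstrained lists, we remove this factor and obtain the minimax leading term $\tilde O(d\sqrt T)$ for every list length $K\ge2$.

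## 1 Introduction

In a combinatorial multi-armed bandit, a learner plays several base arms at once and observes some of their outcomes [2, 3]. Contextual versions tie the arm means to a $d$-dimensional parameter, so that regret need not grow with the number of arms [4, 5, 6]. For binary outcomes, Liu, Dai, Wang, Hajiesmaili and Lui [1] introduced combinatorial logistic bandits (CLogB). Their leading regret is $\tilde O(d\sqrt{KT})$ for sums of $K$ outcomes and $\tilde O(d\sqrt T)$ for cascades. In their analysis, playing many arms is a cost to be controlled, and the sigmoid is one of several links with suitable smoothness.

That analysis assumes that the features determine the success probabilities. In applications they seldom do. A shopper who intends to buy clicks more on everything, and a burst of interference degrades every channel. Such an effect changes between rounds, may depend on the features, and correlates the outcomes. For linear rewards it can be cancelled by randomizing the action [7, 8]. That method needs the effect to be additive in the mean, which fails once it passes through a nonlinear link. We therefore ask:

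*For which **links** and which **combinatorial actions** can one learn efficiently from binary outcomes, when every round carries an arbitrary hidden effect?*

### 1.1 Our Contributions

We answer this question for a family of feedback models running from cascading to semi-bandit feedback. Efficient learning is possible exactly when $K\ge2$, the link is logistic, and the actions form a matroid (Theorem 4).

**Table 1.** Results with hidden effects. Upper bounds show the leading term. Starred rows use Assumption 3.

| Result | Link | Actions | Regret |
|---|---|---|---|
| Theorem 1 | logistic | any matroid, $K\ge2$ | $\tilde O(d\sqrt{\kappa_0cT})$ in polynomial time |
| Theorem 2 | logistic | all $K$-sets, $K\ge2$, $c\le1+K/8$ | $\tilde O(d\sqrt{cT})$ in polynomial time |
| Proposition 1 | logistic | all $K$-sets | $\Omega(d\sqrt{cT})$ |
| Theorem 3* | any | $K=1$ | no $T^{1-\epsilon}$ in polynomial time |
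| Theorem 3* | not logistic | any | no $T^{1-\epsilon}$ in polynomial time |
| Proposition 2 | logistic | any non-matroid | $\Omega(T)$ |
| Theorem 5* | logistic | a three-arm matroid | no $\kappa_0^{1/2-\epsilon}\sqrt T$ in polynomial time |

First, we design algorithms that never estimate a success probability. Shuffling a super arm yields comparisons that are free of the hidden effect. These comparisons concern only arms played together, so we build each super arm from a greedy part and an optimistic part.

Second, we prove a computational counterpart of Chamberlain's theorem on the uniqueness of the logit [10]. His identification theorem concerns two observations and fails for three or more [11]. Ours holds for every fixed $K$, although the learner only needs to rank the arms.

Third, we show that nonlinearity has a computational price. Without hidden effects, [1] removes the nonlinearity coefficient from the leading term. With them, the factor $\sqrt{\kappa_0}$ is unavoidable for polynomial-time algorithms on general matroids.

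**Notations.** We write $\ell(x)=(1+e^{-x})^{-1}$, $\|x\|_H^2=x^\top Hx$, and $u(S)=\sum_{i\in S}u_i$. The notation $\tilde O$ hides factors polylogarithmic in $K,L,T,\kappa_0$.

## 2 Problem Setting

### 2.1 The Hidden-Effect Model

**Base arms.** There are $m$ arms and an unknown $\theta^*\in\mathbb R^d$. A *link* is a known continuous increasing bijection $F:\mathbb R\to(0,1)$. It is *logistic* if $F(x)=\ell(ax+a')$ for some $a>0$ and $a'$. In that case we rescale so that $F=\ell$.

In round $t$, an adversary who knows $\theta^*$ and all earlier rounds chooses features $\phi_t(i)\in\mathbb R^d$ and a hidden effect $b_t\in\mathbb R$. Arm $i$ has score and mean
$$z_{t,i}=\theta^{*\top}\phi_t(i),\qquad \mu_{t,i}=F(z_{t,i}+b_t).$$
Given these choices, the outcomes $X_{t,i}\sim\mathrm{Bernoulli}(\mu_{t,i})$ are independent.

**Combinatorial actions.** The learner sees the features but not $b_t$. Using fresh randomness, it picks $S_t$ from a family $\mathcal S$ of $K$-subsets of $[m]$, and an order on $S_t$. We assume $|\mathcal S|\ge2$.

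**Triggering and reward.** Fix a quota $c\in[K]$. Arms are observed in order until the $c$-th success or the end of the list. The reward is $\min(N,c)$, where $N=\sum_{i\in S_t}X_{t,i}$.

Its mean $r(S;\mu)$ is a symmetric multilinear function $f$ of the $K$ means. If $N_{-i}$ counts successes among the other played arms, then $\partial_if=\Pr(N_{-i}<c)$. This derivative is nonincreasing in every mean. Hence for $\mu'\ge\mu$,
$$f(\mu')-f(\mu)\le\sum_i\Pr\nolimits_\mu(N_{-i}<c)\,(\mu_i'-\mu_i).\tag{1}$$

**Regret.** The benchmark knows both $\theta^*$ and $b_t$:
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Big[\max_{S\in\mathcal S}r(S;\mu_t)-r(S_t;\mu_t)\Big].$$

### 2.2 Connections to Existing Models

For $F=\ell$ and $b_t=0$, this is a CLogB instance [1]. Its feedback is cascading when $c=1$ and semi-bandit when $c=K$. For $K=1$, it is the binary-outcome analogue of semiparametric linear bandits [8].

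### 2.3 Key Assumptions

**Assumption 1 (Bounded parameter and features).** We have $\|\phi_t(i)\|_2\le1$ and $\|\theta^*\|_2\le L$ for a known $L\ge1$.

**Assumption 2 (Within-round nonlinearity).** We have $|z_{t,i}-z_{t,j}|\le D$ for a known $D\ge1$. We set $\kappa_0=e^D$.

**Remark 1.** The hidden effect is unbounded. Means can therefore be arbitrarily close to $0$ or $1$, so the coefficient $\kappa=\sup1/\dot\ell$ of [1] can be infinite while $\kappa_0$ is constant.

The last assumption is used only for hardness. In the *$k$-sparse parity problem*, one receives independent samples $(a,y)$ with $a$ uniform on $\{\pm1\}^n$. In the null case, $y$ is an independent uniform sign. In the planted case, $y=\prod_{i\in J}a_i$ for an unknown $k$-set $J$, flipped with probability $1/4$. A distinguisher must identify the case with probability at least $2/3$.

**Assumption 3 (Sparse parities with noise).** There is no constant $C$ such that every fixed $k$ admits a non-uniform randomized distinguisher running in time $O_k(n^{C\sqrt k})$.

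The usual conjecture is stronger: it asserts that time $n^{\Omega(k)}$ is needed. The algorithm of [22] takes about $n^{0.8k}$.

## 3 Representative Applications

**Online learning to rank.** Let $c=1$ and let $\mathcal S$ contain all $K$-sets. A user scans the list and stops at the first click. The effect $b_t$ is that user's overall propensity to click.

**Channel selection.** Let $c=K$. A transmitter selects a prescribed number of channels from each band, which is a partition matroid. The effect $b_t$ is interference common to all channels.

## 4 SplitUCB Algorithm and Regret Analysis for Matroids

In Sections 4 and 5, $F=\ell$ and $K\ge2$. We drop the index $t$ when discussing one round.

### 4.1 Shuffled Pairs

Both algorithms play $S_t$ in uniformly random order. Positions $2s-1$ and $2s$ form *slot* $s$. A slot is *reached* if fewer than $c$ successes precede it. It is *informative* if it is reached and its outcomes, in order, are $(0,1)$.

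For an informative slot holding arms $i<j$, we store the *record*
$$(x,y)=(\phi_t(i)-\phi_t(j),\,X_{t,i}).$$
A round produces at most $c$ records.

Given the means and the set played, let $\pi_{ij}$ be the probability that $i$ and $j$ share a reached slot. Define their *pair information*
$$I_{ij}=\dot\ell(z_i-z_j)\Pr(i,j\text{ share an informative slot}).$$
Then $\sum_{\{i,j\}}I_{ij}\le c/4$.

**Lemma 1 (Cancelling the hidden effect).** Given its vector $x$ and the earlier records, each label $y$ is Bernoulli with mean $\ell(\theta^{*\top}x)$. Moreover,
$$I_{ij}\ge\tfrac14\pi_{ij}\min\{\mu_i(1-\mu_j),\,\mu_j(1-\mu_i)\}.$$

### 4.2 Confidence Region

Let $\mathcal L_t$ be the logistic loss of the records before round $t$, and let
$$\Theta_t=\{\theta:\|\theta\|_2\le L,\ |\theta^\top(\phi_s(i)-\phi_s(j))|\le D\text{ for all }s\le t,\ i,j\}.$$
Let $\hat\theta_t$ minimize $\mathcal L_t$ over $\Theta_t$, and put $\hat z_i=\hat\theta_t^\top\phi_t(i)$. With $\gamma=d\log(1+2LKT)+\log T+1$, define
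$$\mathcal C_t=\{\theta\in\Theta_t:\mathcal L_t(\theta)\le\mathcal L_t(\hat\theta_t)+2\gamma\},\qquad w_{ij}=\max_{\theta,\theta'\in\mathcal C_t}(\theta-\theta')^\top(\phi_t(i)-\phi_t(j)).$$
The *width* $w$ is a pseudometric bounded by $2D$. If $\theta^*\in\mathcal C_t$, then
$$|(z_i-\hat z_i)-(z_j-\hat z_j)|\le w_{ij}.\tag{2}$$

For the analysis, let $H_t=L^{-2}I+\sum\dot\ell(\theta^{*\top}x)xx^\top$, summed over the records before round $t$.

**Lemma 2 (Confidence region).** With probability at least $1-1/T$, for all $t$ we have $\theta^*\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies
$$\|\theta-\theta^*\|_{H_t}^2\le\beta:=16(1+D)^2\gamma+4.$$

Let $\mathbb E_t$ condition on the past, $\phi_t$ and $b_t$.

**Lemma 3 (From one round to total regret).** Let $1\le\bar\omega\le\Gamma$. Suppose that whenever $\theta^*\in\mathcal C_t$, the conditional expected regret of round $t$ is at most
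$$\mathbb E_t\sum_{\{i,j\}\subseteq S_t}I_{ij}\big(\omega_{ij}w_{ij}+\Gamma w_{ij}^2\big).$$
Suppose also that the weights $\omega_{ij}\in[0,\bar\omega]$ are determined before the shuffle and satisfy $\mathbb E_t\sum I_{ij}\omega_{ij}=O(c)$. Then
$$\mathrm{Reg}(T)=\tilde O\big(d\sqrt{\bar\omega cT}+\Gamma d(d+c)\big).$$

### 4.3 Algorithm and Regret Bound

> **Algorithm 1: SplitUCB, round $t$**
> 1. Let $G$ be a basis maximizing $\hat z(G)$. Split it into $G_1,G_2$ of sizes $\lfloor K/2\rfloor,\lceil K/2\rceil$, and put $G_0=G$.
> 2. For each arm, set $\rho_i=\frac1K\sum_{l\in G}w_{il}$ and $u_i=\hat z_i+\rho_i$.
> 3. For $k=0,1,2$, let $A_k$ maximize $u(A)$ over the bases $A\supseteq G_k$.
> 4. Draw $k$ uniformly, play $A_k$ in random order, and store the records.

**Theorem 1.** If $\mathcal S$ is the basis family of a matroid of rank $K\ge2$, then for every $c\in[K]$, SplitUCB has regret
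$$\tilde O\big(d\sqrt{\kappa_0cT}+\kappa_0^2d(d+c)\big).$$

**Discussion.** The bound depends on neither $m$ nor the size of the hidden effects. A round requires $O(mK)$ convex programs and three runs of the matroid greedy algorithm. The convex programs can be solved to exponentially small error in polynomial time, and as usual we ignore this error.

*Proof idea.* Multiple basis exchange bounds the regret of all three candidates by their own bonuses. The triangle inequality bounds these bonuses by widths of pairs that are played together. The proof is in Appendix C.1.

## 5 MedianUCB Algorithm and Optimal Regret for Ranking

> **Algorithm 2: MedianUCB, round $t$**
> 1. Let $G$ consist of the $a=\lfloor K/2\rfloor$ arms with largest $\hat z_i$.
> 2. Let $\rho_i$ be the $(\lfloor a/2\rfloor+1)$-th smallest of $(w_{il})_{l\in G}$, and set $u_i=\hat z_i+\rho_i$.
> 3. Let $U$ consist of the $K-a$ arms outside $G$ with largest $u_i$.
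> 4. Play $G\cup U$ in random order, and store the records.

**Theorem 2.** If $\mathcal S$ contains all $K$-sets, $K\ge2$ and $c\le1+K/8$, then MedianUCB has regret
$$\tilde O\big(d\sqrt{cT}+\kappa_0d(d+c)\big).$$

**Proposition 1.** Let $\mathcal S$ contain all $K$-subsets of $m=K2^d$ arms, let $L=D=1$, and let $T\ge4d^2/c$. Every algorithm has worst-case regret $\Omega(d\sqrt{cT})$, even when $b_t$ is a known constant.

**Discussion.** For cascades, Theorem 2 gives $\tilde O(d\sqrt T+\kappa_0d^2)$. The leading term is the one that [1] obtains without hidden effects, and it is optimal.

*Proof idea.* Regret comes from arms near the boundary of the top $K$. Such an arm matters only when the quota is not met. In that event most of $G$ has failed, and these failures supply the comparisons that are needed. The proofs are in Appendices C.2 and D.1.

## 6 Limits of Computational Efficiency

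### 6.1 The Classification

Fix $(F,\mathcal S,c)$ and set $D=1$. Call this problem *efficiently learnable* if, for some $\epsilon>0$, an algorithm running in time $\mathrm{poly}(d,L,T)$ has regret at most $\mathrm{poly}(d,L)\,T^{1-\epsilon}$.

**Theorem 3.** Under Assumption 3, if $K=1$ or $F$ is not logistic, then the problem is not efficiently learnable. This holds even when the pairs $(\phi_t,b_t)$ are i.i.d. and $b_t$ lies in a fixed finite set.

**Proposition 2.** If $F=\ell$ and $\mathcal S$ is not the basis family of a matroid, then every algorithm has worst-case regret $\Omega(T)$, even when $\theta^*$ is known.

Together with Theorem 1, these give the main result.

**Theorem 4 (Classification).** Under Assumption 3, $(F,\mathcal S,c)$ is efficiently learnable if and only if $K\ge2$, $F$ is logistic, and $\mathcal S$ is the basis family of a matroid.

*Proof idea.* If $K=1$ or $F$ is not logistic, a random hidden effect can conceal small changes in a score exactly. We use this freedom to build an instance whose optimal action switches on a rare hidden conjunction. Its feedback can be simulated from noisy parities, so a learner that finds the switch detects the parity. The proofs are in Appendices D.2–D.4.

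### 6.2 The Computational Price of Nonlinearity

**Theorem 5.** Let $F=\ell$, $\mathcal S=\{\{1,3\},\{2,3\}\}$ and $c\in\{1,2\}$. Under Assumption 3, there are no $\epsilon>0$ and $C\ge1$ for which a $\mathrm{poly}(d,L,T)$-time algorithm satisfies, for all $D$,
$$\mathrm{Reg}(T)\le(dL\log T)^C\big(\kappa_0^{1/2-\epsilon}\sqrt T+\kappa_0^C\big).$$

**Discussion.** The exponent of $\kappa_0$ in the leading term of Theorem 1 is therefore optimal. The proof is in Appendix D.5.

For a Lipschitz link and a fixed matroid, Theorems 3 and 5 have no statistical counterpart. Treat each point of a $1/T$-net of the parameter ball as an expert that recommends its maximum-score basis. The expert nearest to $\theta^*$ loses $O(1/T)$ per round. So EXP4 [26] has regret $O(\sqrt{dT\log(3LT)})$ for every $D$, in time exponential in $d$.

## 7 Conclusion

With hidden effects, efficient learning needs both the logistic link and the ability to play several arms. On matroids these two ingredients suffice, and for cascading bandits the hidden effects leave the leading regret term unchanged. The computational lower bounds are conditional on Assumption 3, and we do not claim that the additive terms in Theorems 1 and 2 are optimal. It remains open which approximation ratios are attainable for non-matroid actions such as matchings.

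# Appendix

Appendix A discusses related work. Appendix B proves Lemmas 1–3, Appendix C the upper bounds, and Appendix D the lower bounds.

## A Extended Related Works

**Combinatorial and logistic bandits.** The contextual results in [1, 4, 5, 6] assume that the features determine the means. Our confidence region uses likelihood-ratio arguments [15, 16] and self-concordance [14]. Lemma 3 uses the elliptical potential argument [27], treating rounds with large potential separately as in [4].

**Fixed effects.** Cancelling a common logit shift by conditioning is due to Rasch [9]. The connection between identification and affine dependence of outcome probabilities, used in Appendix D.4, is Chamberlain's [10]. The moment conditions that [11] finds for other links require distinct covariates. They do not conflict with Theorem 3, whose instances repeat features.

**Randomized comparisons.** Randomizing positions to obtain unbiased comparisons appears in [12, 13]. Pairing a greedy arm with an optimistic challenger is used in dueling bandits [17]. MedianUCB uses the majority-ball argument of robust estimation [18].

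**Hardness.** Our reduction is related to lower bounds for learning with Massart noise, which hide a rare region [23] and use polynomial features [24]. The Chebyshev approximation of a conjunction is from [25].

## B Confidence Region and Pair Information

### B.1 Proof of Lemma 1

Condition on the past, $\phi_t$, $b_t$, $S_t$ and the unordered contents of all slots. Then reveal the slots one at a time. Whether a slot is reached depends only on earlier slots, and its internal order is an independent fair coin.

Suppose a reached slot holds $i<j$. Put $p_{10}=\mu_i(1-\mu_j)$ and $p_{01}=\mu_j(1-\mu_i)$. The slot is informative with $y=1$ with probability $p_{10}/2$, and with $y=0$ with probability $p_{01}/2$. Since $p_{10}/p_{01}=e^{z_i-z_j}$, the first claim follows. Also,
$$I_{ij}=\frac{p_{10}p_{01}}{(p_{10}+p_{01})^2}\cdot\pi_{ij}\,\frac{p_{10}+p_{01}}2\ge\frac{\pi_{ij}}4\min(p_{10},p_{01}).\qquad\blacksquare$$

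### B.2 Proof of Lemma 2

Let $\Psi(u)=\log(1+e^u)$. For a record, put $u=\theta^\top x$, $u^*=\theta^{*\top}x$ and
$$B(\theta)=\tfrac12\Psi(u)+\tfrac12\Psi(u^*)-\Psi\big(\tfrac{u+u^*}2\big)\ge0.$$
By Lemma 1, the square root of the likelihood ratio of $\theta$ to $\theta^*$ for this record has conditional mean $e^{-B(\theta)}$. So for fixed $\theta$,
$$\exp\Big(\sum B(\theta)-\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big)\Big)$$
is a nonnegative martingale with mean one.

Apply Ville's inequality on a $1/(KT)$-net of the parameter ball, which has at most $(1+2LKT)^d$ points. There are at most $KT/2$ records, and each one's contribution to the exponent is $2$-Lipschitz in $\theta$. Thus, with probability at least $1-1/T$,
$$\sum B(\theta)\le\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big)+\gamma\qquad\text{for all }t\text{ and all }\|\theta\|_2\le L.$$
Taking $\theta=\hat\theta_t$ gives $\theta^*\in\mathcal C_t$. For any $\theta\in\mathcal C_t$, it gives $\sum B(\theta)\le2\gamma$.

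For $\theta\in\mathcal C_t$, let $h=|u-u^*|\le2D$. Since $\dot\ell(u^*\pm s)\ge e^{-s}\dot\ell(u^*)$,
$$B(\theta)\ge\frac{\dot\ell(u^*)}2\int_0^h\min(s,h-s)e^{-s}ds=\frac{\dot\ell(u^*)}2\big(1-e^{-h/2}\big)^2\ge\frac{\dot\ell(u^*)h^2}{8(1+D)^2}.$$
Sum over the records and add $L^{-2}\|\theta-\theta^*\|_2^2\le4$. ∎

### B.3 Proof of Lemma 3

Abbreviate $\dot\ell(\theta^{*\top}x)$ by $\dot\ell$, and set $\omega=0$ in rounds with $\theta^*\notin\mathcal C_t$. By Lemma 2 and the definition of $I_{ij}$,
$$\mathrm{Reg}(T)\le c+\mathbb E\sum_{\text{records}}\dot\ell\cdot(\omega w+\Gamma w^2).$$
Each round contributes at most $2cD^2\Gamma$ to this sum. So the failure event of Lemma 2 contributes at most $2cD^2\Gamma$ in expectation. Outside that event, $w^2\le4\beta\|x\|^2_{H_t^{-1}}$ for every record of round $t$.

Let $a_t=\sum\dot\ell\,\|x\|^2_{H_t^{-1}}$, summed over the records of round $t$. Then $\det H_{t+1}\ge(1+a_t)\det H_t$. Since $\dot\ell\,\|x\|_2^2\le1$,
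$$\sum_t\min(1,a_t)\le2\Lambda,\qquad\Lambda=d\log(1+L^2KT).$$
At most $2\Lambda$ rounds have $a_t>1$, and they contribute at most $4\Lambda cD^2\Gamma$. Over the remaining rounds, $\sum\dot\ell w^2\le8\beta\Lambda$. By Cauchy–Schwarz, these rounds also satisfy
$$\sum\dot\ell\,\omega w\le\Big(8\beta\Lambda\,\bar\omega\sum\dot\ell\,\omega\Big)^{1/2}.$$
Finally, $\mathbb E\sum\dot\ell\,\omega=O(cT)$ and $\beta,\Lambda=\tilde O(d)$. Jensen's inequality completes the proof. ∎

## C Regret Upper Bounds

### C.1 Proof of Theorem 1

We use two classical facts.

- **(M1)** [19] The sorted weights of a maximum-weight basis dominate those of every other basis. It therefore remains optimal after any nondecreasing transformation of the weights. The same holds among the bases containing a fixed independent set.
- **(M2)** [20] If $G=G_1\sqcup G_2$ and $S^*$ are bases, there is a partition $S^*=S_1\sqcup S_2$ such that $G_1\sqcup S_2$ and $G_2\sqcup S_1$ are bases.

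Fix a round with $\theta^*\in\mathcal C_t$. Adding a constant to $\hat z$ changes no choice, so assume $\hat z(G)=z(G)$. Averaging (2) over $j\in G$ gives $|z_i-\hat z_i|\le\rho_i$.

Let $S^*$ maximize $z(S)$. It is an optimal action by (M1). Let $\underline\mu$ and $\bar\mu$ be the smallest and largest of the $m$ means, and set
$$M=\mu(S^*),\qquad\lambda=\min(1,c/M),\qquad v=\bar\mu(1-\underline\mu),\qquad v_i=\min(\mu_i,v).$$
Assumption 2 gives $v\le\kappa_0\,\underline\mu(1-\bar\mu)$. Write $\Sigma$ for $\sum_{k=0}^2\sum_{i\in A_k}$, a sum of $3K$ terms.

**Step 1: Exchange.** Let $\varphi(x)$ be $\ell(x+b)$ clipped to $[\underline\mu,\bar\mu]$. Put
$$\hat\mu_i=\varphi(\hat z_i),\qquad\tilde\mu_i=\varphi(u_i),\qquad\varepsilon_i=\varphi(\hat z_i+\rho_i)-\varphi(\hat z_i-\rho_i).$$
Almost everywhere $\varphi'\le\min(v,\varphi)$. Also $\varphi\le\mu_i+2v\rho_i$ on $[\hat z_i-\rho_i,\hat z_i+\rho_i]$. Hence
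$$\varepsilon_i\le2v\rho_i,\qquad\varepsilon_i\le2v_i\rho_i+4v\rho_i^2.\tag{3}$$

By (M2) and (M1), $\tilde\mu(S^*)+\tilde\mu(G)\le\tilde\mu(A_1)+\tilde\mu(A_2)$. Therefore
$$M\le\hat\mu(A_1)+\hat\mu(A_2)-\hat\mu(G)+\varepsilon(A_1)+\varepsilon(A_2).$$
By (M1), $G$ maximizes $\hat\mu$. So the first three terms sum to at most $\hat\mu(A_k)\le\mu(A_k)+\varepsilon(A_k)$, for each $k$. This gives
$$\delta_k:=M-\mu(A_k)\le2\,\Sigma\,\varepsilon_i.\tag{4}$$

**Step 2: Regret.** When $A_k$ is played and $i\in A_k$,
$$\Pr(N_{-i}<c)\le c\,\mathbb E\frac1{1+N_{-i}}=c\int_0^1\prod_{j\in A_k\setminus\{i\}}(1-\mu_js)\,ds\le\frac{2c}{1+\mu(A_k\setminus\{i\})}\le\frac{2c}{\mu(A_k)}.$$
This probability is also at most one, so it is at most $2\lambda M/\mu(A_k)$. By (1) and (M1), the regret of $A_k$ is at most $2\lambda(\delta_k+\delta_k^2/\mu(A_k))$.

We have $\mu(A_k)\ge Kv/\kappa_0$. By (3), (4) and Cauchy–Schwarz, $\delta_k^2\le48Kv^2\,\Sigma\rho_i^2$. Thus each candidate has regret at most
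$$8\lambda\,\Sigma\,v_i\rho_i+112\,\kappa_0\lambda v\,\Sigma\,\rho_i^2.\tag{5}$$

**Step 3: Information.** Fix distinct $i,j\in A_k$. At least $\lambda K/8$ slots $s$ satisfy $s-1\le\lambda K/8$. The pair occupies each slot with probability at least $2/K^2$.

Slot 1 is always reached. If the pair occupies such a slot $s\ge2$, then $K\ge4$, and the expected number of earlier successes is at most
$$\frac{2s-2}{K-2}M\le\frac{\lambda M}2\le\frac c2.$$
By Markov's inequality, the slot is reached with probability at least $1/2$. Hence $\pi_{ij}\ge\lambda/(8K)$. Writing $I^k_{ij}$ for the pair information under $A_k$, Lemma 1 gives
$$I^k_{ij}\ge\frac{\lambda v}{32\kappa_0K}.\tag{6}$$

**Step 4: Bonuses.** For $i\in A_k$, the triangle inequality gives
$$\rho_i\le\frac1{|G_k|}\sum_{l\in G_k}w_{il}+\frac1{K|G_k|}\sum_{l\in G_k}\sum_{l'\in G}w_{ll'}.$$
Both terms are averages. The first uses pairs inside $A_k$, and the second uses pairs inside $A_0=G$. Since $|G_k|\ge K/3$, applying $\Sigma$ gives each pair of each candidate total weight at most $6/K+18/K$. Consequently
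$$\lambda\,\Sigma\,v_i\rho_i\le\sum_k\sum_{\{i,j\}\subseteq A_k}a^k_{ij}w_{ij},$$
with coefficients satisfying $0\le a^k_{ij}\le24\lambda v/K$ and $\sum a^k_{ij}\le2\lambda\,\Sigma\mu_i\le6c$. By Jensen's inequality, also
$$\Sigma\rho_i^2\le\frac{48}K\sum_k\sum_{\{i,j\}\subseteq A_k}w_{ij}^2.$$

Each candidate is played with probability $1/3$. By (5) and (6), Lemma 3 applies with $\omega_{ij}=24a^k_{ij}/I^k_{ij}$, $\bar\omega=O(\kappa_0)$ and $\Gamma=O(\kappa_0^2)$. ∎

### C.2 Proof of Theorem 2

Fix a round with $\theta^*\in\mathcal C_t$, and let $S=G\cup U$. For every arm $i$, more than half of the $l\in G$ have $w_{il}\le\rho_i$, and at least half have $w_{il}\ge\rho_i$. Two strict majorities intersect, so $w_{ij}\le\rho_i+\rho_j$ for all arms $i,j$.

Let $j^*$ be the best arm outside $S$. For $i\in S$, put $g_i=(z_{j^*}-z_i)_+\le D$. By (2), for $i\in S$ and $i'\in U$,
$$z_{j^*}-z_i\le u_{j^*}-\hat z_i+\rho_i\le u_{i'}-\hat z_i+\rho_i.$$
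Take $i'=i$ when $i\in U$, and use $\hat z_{i'}\le\hat z_i$ when $i\in G$. This gives
$$g_i\le2\rho_i\quad(i\in U),\qquad g_i\le\rho_i+\min_{i'\in U}\rho_{i'}\quad(i\in G).\tag{7}$$

**Step 1: Regret and information.** Let $o_i=\mu_i/(1-\mu_i)$. Let $Z$ be the set of arms of $S$ with outcome $0$, whether observed or not. We have
$$(\mu_{j^*}-\mu_i)_+=\mu_{j^*}(1-\mu_i)(1-e^{-g_i})\le o_{j^*}(1-\mu_i)g_i.$$
Every arm outside $S$ has mean at most $\mu_{j^*}$. Applying (1) with $\mu_i'=\max(\mu_i,\mu_{j^*})$ therefore bounds the regret by
$$o_{j^*}\,\mathbb E_t\Big[\mathbf 1\{N<c\}\sum_{i\in Z}g_i\Big].\tag{8}$$

Two arms share a slot with probability at least $1/K$. That slot is reached whenever the other arms have fewer than $c$ successes. Let $g_{ij}=\max(g_i,g_j)$, so that $\min(o_i,o_j)\ge o_{j^*}e^{-g_{ij}}$. Lemma 1 gives
$$I_{ij}\ge\frac{o_{j^*}e^{-g_{ij}}}{4K}\Pr(i,j\in Z,\ N<c).\tag{9}$$

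**Step 2: A deterministic comparison.** Suppose $N<c$. Then at most $c-1\le a/4$ arms succeed. So $|Z\cap U|\ge3a/4$, and each $i$ has at least $a/4\ge K/12$ partners $l\in Z\cap G$ with $w_{il}\ge\rho_i$.

Below, sums over pairs run over $\{i,j\}\subseteq Z$. By (7), for $q\in\{1,2\}$,
$$\sum_{i\in Z}g_i^q\le7\sum_{i\in Z}\rho_i^q\le\frac{168}K\sum w_{ij}^q.\tag{10}$$
The case $q=2$ gives $\sum g_{ij}^2\le168\sum w_{ij}^2$. By Cauchy–Schwarz and $g_{ij}\le D$,
$$\sum g_{ij}w_{ij}\le13\sum w_{ij}^2\le13\kappa_0\sum e^{-g_{ij}}w_{ij}^2.$$
Now use $1\le e^{-g_{ij}}+g_{ij}$ in the case $q=1$ of (10):
$$\sum_{i\in Z}g_i\le\frac{168}K\sum e^{-g_{ij}}\big(w_{ij}+13\kappa_0w_{ij}^2\big).$$

Substituting into (8) and applying (9) bounds the regret by
$$672\sum_{\{i,j\}\subseteq S}I_{ij}\big(w_{ij}+13\kappa_0w_{ij}^2\big).$$
Lemma 3 applies with $\bar\omega=O(1)$ and $\Gamma=O(\kappa_0)$. ∎

## D Lower Bounds

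### D.1 Proof of Proposition 1

Take $K$ arms with feature $x/\sqrt d$ for each $x\in\{\pm1\}^d$. Let $\theta^*=\epsilon\sqrt d\,s$, where $s\in\{\pm1\}^d$ and $\epsilon=(cT)^{-1/2}$. Then $\|\theta^*\|_2\le1/2$ and all scores lie in $[-1/2,1/2]$.

Choose $b$ with $\ell(b)=c/(8K)$. All means lie in $[c/(16K),c/(4K)]$, where $\partial_if\ge3/4$ by Markov's inequality. Let $\xi_l$ be the fraction of all $KT$ played arms with $x_l\ne s_l$. The regret is $\Omega(c\epsilon T)\sum_l\mathbb E\,\xi_l$.

Even if all played outcomes are revealed, flipping $s_l$ changes the law of the history by KL divergence at most
$$KT\cdot\frac12\cdot\frac c{4K}(2\epsilon)^2=\frac12.$$
By Pinsker's inequality, the two corresponding values of $\mathbb E\,\xi_l$ sum to at least $1/2$. Averaging over $s$ gives regret $\Omega(c\epsilon Td)=\Omega(d\sqrt{cT})$. ∎

### D.2 Proof of Proposition 2

By [21], $\mathcal S$ is the basis family of a matroid if and only if every edge of $\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$ joins two sets that differ by one swap. So some edge joins $S$ and $S'$ with $|S\setminus S'|\ge2$.

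The weight vectors $u$ whose maximizers are exactly $S$ and $S'$ form a nonempty open subset of the hyperplane $u(S)=u(S')$. The quadratic form $q(u)=\sum_Su_i^2-\sum_{S'}u_i^2$ does not vanish identically on this hyperplane: take entries $1$ and $-1$ on two arms of $S\setminus S'$. So we can fix such a $u$ with $q(u)\ne0$.

Let $\mu=\ell(b)$. Let $f_1=\partial_if$ and $f_2=\partial_i\partial_jf$ for $i\ne j$, evaluated at $(\mu,\dots,\mu)$. Taylor expansion gives, for every action $A$,
$$r(A)=\text{const}+f_1\dot\ell(b)\Big[z(A)+\chi(b)\sum_{i\in A}z_i^2\Big]+\tfrac12f_2\dot\ell(b)^2z(A)^2+O(\|z\|^3),$$
where $2\chi(b)=1-2\mu-\mu(1-\mu)f_2/f_1$.

We have $f_2\le0$. Also $f_1+(1-\mu)f_2\ge0$, because this is $\partial_if$ at $\mu_j=1$. Hence $1-2\mu\le2\chi\le1-\mu$. For $b_\pm=\pm\log3$, it follows that $\chi(b_-)\ge1/4$ and $\chi(b_+)\le1/8$. Let $\bar\chi$ be the average of these two values.

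Use the scores $\epsilon u$, with $\epsilon^2\bar\chi q(u)$ subtracted from one arm of $S\setminus S'$. These are realizable with $d=1$. Then
$$r(S)-r(S')=f_1\dot\ell(b)\,\epsilon^2q(u)\big(\chi(b)-\bar\chi\big)+O(\epsilon^3).$$
For small $\epsilon$, this has opposite signs at $b_-$ and $b_+$, and every other action loses $\Omega(\epsilon)$. So no action is optimal for both effects. Drawing each $b_t$ uniformly from $\{b_-,b_+\}$ forces constant expected regret per round. ∎

### D.3 The Reduction from Sparse Parities

Relabel so that arm 1 belongs to some actions but not all. Give the other arms fixed scores in $[-D,0]$. Let $P^S_{z,\nu}$ be the law of $(X_i)_{i\in S}$ when arm 1 has score $z$ and $b\sim\nu$. A round is a *mistake* if exactly one of the statements "$1\in S_t$" and "$z_{t,1}>0$" holds.

**Definition.** Let $0<|\Delta|\le1/2$ and $0<\eta\le1/4$. A *$(\Delta,\eta,\tau)$-disguise* consists of a finite set $\mathcal B\subset\mathbb R$ and probability laws $Q^S_g$ on $\{0,1\}^S$ that are affine in $g\in[-2,2]$. We require that for each $(\alpha,g)\in[-\eta,\eta]^2\cup\{(1,1)\}$, some distribution $\nu$ on $\mathcal B$ satisfies
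$$\mathrm{KL}\big(P^S_{\Delta(1-2\alpha),\nu}\,\big\|\,Q^S_g\big)\le\tau\qquad\text{for all }S\in\mathcal S.$$

**Lemma 4 (Reduction).** Given $\eta$, there are constants $p,C_1>0$ with the following property. For $n\ge k\ge2$, there are $d\in[n,n^{C_1\sqrt k}]$ and $L=O_k(d+D)$ such that, if

- a $(\Delta,\eta,\tau)$-disguise exists,
- $T\ge1000p^{-2k}$ and $T\tau\le10^{-4}$, and
- a learner makes at most $p^kT/100$ expected mistakes on every i.i.d. instance of the above form with $b_t\in\mathcal B$ and $|\Delta|/2\le|z_{t,1}|\le2|\Delta|$,

then one run of the learner, with $\mathrm{poly}(d,T)$ overhead, gives a non-uniform distinguisher for $k$-sparse parities.

*Proof.* **Contexts.** Let $p\le\eta/2$ be a power of $1/2$. Given a sample $(a,y)$, form $s\in\{0,1\}^n$ independently in each coordinate. Set $s_i=0$ if $a_i=-1$, and draw $s_i\sim\mathrm{Bernoulli}(2p)$ otherwise.

The $s_i$ are independent $\mathrm{Bernoulli}(p)$ variables, and $\mathbb E[a_i\mid s_i]=(s_i-p)/(1-p)$. In the planted case, therefore,
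$$\mathbb E[2y\mid s]=g(s):=\prod_{i\in J}\frac{s_i-p}{1-p}.$$

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil\sqrt{k/\eta}\rceil$, and define
$$\alpha(s)=\frac{\mathsf T_q\big(s(J)/(k-1)\big)}{\mathsf T_q\big(k/(k-1)\big)}.$$
The denominator is at least $1+q^2/(k-1)\ge1/\eta$, and $|\mathsf T_q|\le1$ on $[0,1]$. Write $A(s)=\prod_{i\in J}s_i$. Then $(\alpha(s),g(s))=(1,1)$ when $A(s)=1$, and $(\alpha(s),g(s))\in[-\eta,\eta]^2$ otherwise.

The feature of arm 1 lists all multilinear monomials in $s$ of degree at most $q$, divided by $d$. One further coordinate carries the fixed scores. These features do not depend on $J$, and $n\le d\le n^{3q}$. Some $\theta^*$ of norm $O_k(d+D)$ gives arm 1 the score $\Delta(1-2\alpha(s))$.

Draw $b$ from the distribution that the disguise assigns to $(\alpha(s),g(s))$. This defines a valid i.i.d. instance, which we call the *true instance*.

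**Simulation.** In round $t$, take a fresh sample $(a_t,y_t)$ and show the features of $s_t$. When the learner plays $S_t$, draw the outcomes from $Q^{S_t}_{2y_t}$ and reveal the triggered prefix. The laws $Q^S_{\pm2}$ are hard-wired to $O(\log T)$ bits, which costs at most $0.01$ in total variation.

Let $h_t=\mathbf 1\{1\notin S_t\}$ if $\Delta>0$, and $h_t=\mathbf 1\{1\in S_t\}$ if $\Delta<0$. Answer "planted" when
$$Y:=\frac1T\sum_th_ty_t\ge\frac{p^k}4.$$

**Null case.** The terms $h_ty_t$ are martingale differences, so $\mathbb EY^2\le1/T$. The error probability is at most $0.016$.

**Planted case.** Given $s_t$, the label $y_t$ is independent of the past and of the learner's choice. By affinity, the simulated outcomes have conditional law $Q^{S_t}_{g(s_t)}$. By the chain rule and Pinsker's inequality, the joint law of contexts, actions and outcomes is within $0.01$ of its law in the true instance.

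So by Markov's inequality, with probability at least $0.9$ there are at most $p^kT/8$ mistakes. In every other round, $h_t=A(s_t)$. The average $\frac1T\sum_tA(s_t)y_t$ has mean $p^k/2$ and variance at most $1/T$. It therefore exceeds $3p^k/8$ with probability at least $0.93$. Thus $Y\ge p^k/4$ with probability greater than $2/3$. ∎

### D.4 Proof of Theorem 3

Give every arm other than arm 1 the score $0$. Define
$$\psi_z(b)=\Big(\big(F(b)^i\big)_{1\le i\le K},\ \big(F(b)^iF(b+z)\big)_{0\le i\le K-1}\Big)\in\mathbb R^{2K}.$$

**Lemma 5 (Rigidity of the sigmoid).** If $K=1$ or $F$ is not logistic, there are nonzero $\Delta$ arbitrarily close to $0$ for which $\psi_\Delta(\mathbb R)$ affinely spans $\mathbb R^{2K}$.

*Proof.* Suppose not. For every sufficiently small $\Delta\ne0$, there are then polynomials $(P,Q)\ne(0,0)$ with $\deg P\le K-1$, $\deg Q\le K$ and
$$P(F(b))\,F(b+\Delta)=Q(F(b))\qquad\text{for all }b.$$
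Since $F$ takes infinitely many values, $P\ne0$. So $R_\Delta(u)=F(F^{-1}(u)+\Delta)$ is a rational function on $(0,1)$.

We have $R_\Delta\circ R_{-\Delta}=\mathrm{id}$, and degrees of rational functions multiply under composition. Hence $R_\Delta$ is a Möbius map. It is an increasing bijection of $(0,1)$, so it fixes $0$ and $1$. It therefore multiplies the odds $u/(1-u)$ by a constant.

If $K=1$, then $R_\Delta$ is affine and so is the identity. This contradicts $\Delta\ne0$. If $K\ge2$, then $h=\log\frac F{1-F}$ has increments $h(b+\Delta)-h(b)$ that do not depend on $b$. By continuity $h$ is affine, so $F$ is logistic. ∎

**Constructing an exact disguise.** Expanding the product Bernoulli probabilities gives
$$P^S_{z,\nu}=\Pi^S\big(\mathbb E_\nu\psi_z(b)\big).$$
Here $\Pi^S$ is an affine map, independent of $z$ and $\nu$, from $\mathbb R^{2K}$ to signed measures of total mass one. At $v^\circ=\psi_0(0)$, all probabilities are positive. So for some $\varrho>0$, every $\Pi^S(v)$ with $\|v-v^\circ\|\le\varrho$ is a probability law.

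Choose $\Delta$ from Lemma 5 with $|\Delta|\le1/2$ and $\|\psi_{\pm\Delta}(0)-v^\circ\|<\varrho/5$. Choose a set $\mathcal B$ of $2K+1$ points, including $0$, whose images under $\psi_\Delta$ are affinely independent. Let $v_0$ be an interior point of their simplex within $\varrho/5$ of $v^\circ$. Let $v_1=\psi_{-\Delta}(0)$, and define
$$Q^S_g=\Pi^S\big(v_0+g(v_1-v_0)\big).$$
For $|g|\le2$, the argument is within $\varrho$ of $v^\circ$, so these are probability laws.

For $(\alpha,g)=(1,1)$, take $\nu$ to be the point mass at $0$. For $(\alpha,g)$ near $(0,0)$, take $\nu$ to be the barycentric coordinates of $v_0+g(v_1-v_0)$ with respect to $\psi_{\Delta(1-2\alpha)}(\mathcal B)$. These coordinates are continuous in $(\alpha,g)$ and positive at $(0,0)$. Thus we have a $(\Delta,\eta,0)$-disguise for some $\eta>0$. All of its constants are independent of $k$ and $n$.

**Applying the reduction.** A mistake costs
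$$|F(b+z)-F(b)|\cdot\Pr\big(\mathrm{Bin}(K-1,F(b))<c\big).$$
This is at least a positive constant when $b\in\mathcal B$ and $|z|\ge|\Delta|/2$. A learner with regret $O((dL)^CT^{1-\epsilon})$ therefore meets the conditions of Lemma 4 for some $T=O_k(d^{2C/\epsilon})$.

If the learner runs in polynomial time, the distinguisher takes time $O_k(d^{C'})=O_k(n^{C'C_1\sqrt k})$, with $C'$ independent of $k$. This contradicts Assumption 3. ∎

### D.5 Proof of Theorem 5

We may assume $\epsilon\le1/2$. Put $\xi=e^{1-D}$, and give arms 2 and 3 the scores $0$ and $\log\xi$. As $z,\xi\to0$,
$$\Big(\ell(b),\ \frac{\ell(b+z)-\ell(b)}z,\ \frac{\ell(b+\log\xi)}\xi\Big)\longrightarrow\big(\ell(b),\dot\ell(b),e^b\big).$$
The functions $1,\ell,\dot\ell,e^b$ are linearly independent: the first three are polynomials in $\ell$ of distinct degrees, and only the last is unbounded. Choose a set $\mathcal B$ of four points whose limiting images are affinely independent. Let $(v_1,v_2,v_3)$ be the centroid of these images.

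**Matching the means.** Let $z=\Delta(1-2\alpha)$, and consider the point
$$\Big(v_1,\ v_2\frac{1-2g}{1-2\alpha},\ v_3\Big).$$
It equals the centroid at $(\alpha,g)=(1,1)$ and is near the centroid for small $\alpha,g$. By continuity of barycentric coordinates, there is an absolute $\eta>0$ such that the following holds for all sufficiently small $\Delta,\xi>0$. Each $(\alpha,g)\in[-\eta,\eta]^2\cup\{(1,1)\}$ admits a distribution $\nu$ on $\mathcal B$ with
$$\mathbb EX_1=v_1+\Delta v_2(1-2g),\qquad\mathbb EX_2=v_1,\qquad\mathbb EX_3=\xi v_3.$$

**Matching the joint laws.** For $i\in\{1,2\}$, the logistic link gives
$$\Pr(X_i=0,X_3=1)=\xi e^{-z_i}\Pr(X_i=1,X_3=0).$$
Solving for the joint moment,
$$\mathbb E[X_iX_3]=\xi\,\frac{v_3-e^{-z_i}\,\mathbb EX_i}{1-\xi e^{-z_i}}.\tag{11}$$
In particular, the law $P^\circ$ of $(X_2,X_3)$ does not depend on $(\alpha,g)$. Since $\mathcal B$ is a fixed finite set, its cells with $X_3=0$ have mass $\Omega(1)$ and its other cells have mass $\Omega(\xi)$.

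Set $Q_g^{\{2,3\}}=P^\circ$. Obtain $Q_g^{\{1,3\}}$ from $P^\circ$ by moving the signed mass $\Delta v_2(1-2g)$ from cell $(0,0)$ to cell $(1,0)$. For small $\Delta$, these are probability laws for all $|g|\le2$.

The true law of $(X_1,X_3)$ has the same marginals as $Q_g^{\{1,3\}}$. By (11), their $(1,1)$ cells differ by $O(\xi\Delta)$, and hence so do all four cells. Bounding KL divergence by $\chi^2$ divergence gives a $(\Delta,\eta,\tau)$-disguise with $\tau=C_2\xi\Delta^2$, for an absolute constant $C_2$.

**Applying the reduction.** Choose
$$\kappa_0=d^{3C/\epsilon},\qquad\Delta=\kappa_0^{-C},\qquad T=\lfloor10^{-4}/\tau\rfloor=\Theta(\kappa_0^{2C+1}).$$
Scores differ by at most $D-1+2\Delta\le D$, and $L=O_k(d)$. Each mistake costs $\Omega(\Delta)$. So the assumed regret bound makes the expected fraction of mistakes
$$O\big((dL\log T)^C(\kappa_0^{-\epsilon}+\kappa_0^{-1})\big)=O_k\big(d^{-C}\log^Cd\big).$$
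For fixed $k$ and large $n$, this is below $p^k/100$, and $T\ge1000p^{-2k}$.

Lemma 4 then gives a distinguisher running in time $O_k(d^{C'})=O_k(n^{C'C_1\sqrt k})$, with $C'$ independent of $k$. This contradicts Assumption 3. ∎
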